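# THE LOGARITHMIC SIEVE IS OPTIMAL FOR ISING PAIR-POTENTIALS OF APPROXIMATELY FINITE RANGE BEYOND DOBRUSHIN'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the estimation of the pair-potential $J$ (in $\ell^1$) and of the local characteristics (in supremum norm) of an Ising random field on $\mathbb Z^2$ from one $n\times n$ window. Suppose that the external field is bounded by 1, that $\sum|J(\xi)|\le B$, and that the couplings beyond distance $d_n$ have total size at most $\epsilon_n$. For $B>1$, uniformly consistent estimators exist for every sequence $\epsilon_n\to0$ if and only if $d_n=O(\sqrt{\log n})$, the order of Ji's sieve. Uniformity is over the potentials and all their Gibbs random fields, stationary or not. For $B<1$, every $d_n=O(n^\gamma)$ with $\gamma<1/3$ is allowed. The lower bound rests on a construction in which arbitrarily small translation-invariant pair perturbations of a low-temperature ferromagnet imitate all sufficiently small and smooth modulations of a constant external field.

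*Key words and phrases:* Gibbs random fields, method of sieves, minimax lower bound, phase transition, symmetry breaking.

## 1. Introduction.

When a Gibbs random field (GRF) is fitted to an image, the range of the interaction is rarely known. One keeps the couplings up to some distance $d_n$ and hopes that the others, being small in total, do little harm. This paper determines how large $d_n$ can be if that hope is to be justified.

Ji (1990) constructed consistent sieve estimators for exponentially decaying pair-potentials and their local characteristics, valid under phase transition and symmetry breaking. His sieve has $d_n$ of order $\sqrt{\log n}$, so that every local pattern occurs often in the sample. His problem (III) asks how many unknown couplings a given sample can support.

Pattern counting explains the limit of one estimator, and later work suggests that others can do far better. For finite Ising models with zero field, bounded $\sum|J(\xi)|$ and range exactly $d_n$, Corollary 2 of Dagan, Daskalakis, Dikkala and Kandiros (2021) gives an $\ell^1$-error $O(d_n^2\sqrt{\log n}/n)$ at every temperature. This permits $d_n$ close to $\sqrt n$. Csiszár and Talata (2006) select a fixed finite neighborhood regardless of phase transition. With independent samples, upper bounds that account for omitted sites are given by Atchadé (2011), by Lerasle and Takahashi (2011) and, under Dobrushin's condition, by Galves, Orlandi and Takahashi (2015). We know of no earlier lower bound that makes a logarithmic range necessary for pair-potentials.

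We show that Ji's order is the best possible once the potential may have a vanishing tail and $B>1$. If $d_n/\sqrt{\log n}\to\infty$, a tail of any fixed positive size forces a worst-case error of $(B-1)/3$ on every estimator. If $d_n=O(\sqrt{\log n})$, the error can be kept proportional to the tail, up to a vanishing term. For $B<1$, where Dobrushin's condition holds, a polynomial range is allowed. The change thus occurs at the value of $B$ where phase transitions become possible.

In the examples, a ferromagnet is perturbed by very weak couplings of long range. These freeze distant spins into a pattern that exerts a prescribed field on the window. A Gaussian mixture of such fields looks like an additional interaction of range $d_n$, whose size does not shrink with the perturbation.

Several ideas are borrowed. The mean-field limit follows Lebowitz and Penrose (1966). Long-range order is obtained by the convexity method of Israel (1975); see also van Enter and Zegarliński (1997) for non-periodic order with pair interactions. The frozen pattern uses the long code of Bellare, Goldreich and Sudan (1998), and the testing and self-correction of Blum, Luby and Rubinfeld (1993). That hidden spins can simulate interactions is well known [De las Cuevas and Cubitt (2016), Bresler, Koehler and Moitra (2019)]. Here the simulation must be translation-invariant, and the added couplings must have arbitrarily small total size, however large the window.

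The scope of the lower bound is limited in two ways.

(i) It concerns two grey-levels and uniform consistency. The unfavorable potentials depend on $n$, and their GRF need not be stationary.

(ii) These potentials are summable, but we do not claim that they satisfy Ji's exponential decay condition (A2). The theorem applies when that condition is replaced by smallness of the tail.

Section 2 describes the model and Section 3 states the results. The construction occupies Sections 4–6. The lower bound is proved in Section 7 and the upper bounds in Section 8. Section 9 contains concluding remarks.

## 2. Mathematical model and preliminaries.

### 2.1 GRF induced by Ising pair-potentials.

Let $X=(X_x,\ x\in\mathbb Z^2)$ take values $\pm1$, and let $|x|$ be the maximum norm. A parameter is $\theta=(h,J)$, where $J$ is even, $J(0)=0$ and $\|J\|=\sum|J(\xi)|<\infty$. Put $\|\theta\|=|h|+\|J\|$ and
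$$h^\theta_x=h+\sum_\xi J(\xi)X_{x+\xi}.$$
The set $\mathcal G(\theta)$ of GRF consists of the laws under which the conditional mean of each $X_x$, given all other spins, is $\tanh h_x^\theta$. Conditioning a GRF on a tail event gives another GRF.

For stationary $P$ with specific entropy $\operatorname{ent}(P)$, let
$$\mathcal F_{h,J}(P)=\operatorname{ent}(P)+h\,\mathbb E_PX_0+\tfrac12\sum_\xi J(\xi)\,\mathbb E_PX_0X_\xi .$$
Its maximum is the *pressure*. The maximizers are the stationary GRF, and they are the tangent functionals of the pressure. The same holds for periodic fields and measures [Israel (1979), Georgii (1988)]. We use the Bishop–Phelps theorem in the following form [Israel (1979), Chapter V].

**(BP)** *If a stationary $P^0$ is within $\beta$ of maximizing $\mathcal F_{h,J}$, there are $\tilde J$ with $\|\tilde J-J\|\le\sqrt\beta$ and a stationary $P\in\mathcal G(h,\tilde J)$ such that $\sup_\xi|\mathbb E_PX_0X_\xi-\mathbb E_{P^0}X_0X_\xi|\le2\sqrt\beta$.*

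### 2.2 The estimation problem.

The data are the spins in an $n\times n$ square $\Lambda_n$. Let
$$\Theta(B,d,\epsilon)=\Big\{\theta:\ |h|\le1,\ \|J\|\le B,\ \sum_{|\xi|>d}|J(\xi)|\le\epsilon\Big\}.$$
Call $(d_n)$ *stable at level $B$* if, for every $\epsilon_n\to0$, there are estimators with $\|\hat\theta_n-\theta\|\to0$ in probability, uniformly over $\theta\in\Theta(B,d_n,\epsilon_n)$ and $P\in\mathcal G(\theta)$.

We have $\sup_X|h_0^\theta-h_0^{\theta'}|=\|\theta-\theta'\|$, and $\tanh$ is bi-Lipschitz on bounded intervals. Estimating the local characteristics in supremum norm is therefore an equivalent problem, up to constants depending on $B$.

### 2.3 The reference ferromagnet.

Let $J_0\ge0$ have finite range. Write $\mathcal G_0(b)$ for its GRF in a site-dependent field $b$. Let $m(h)$ be its magnetization in a constant field $h>0$, and put $m_*=m(0+)$. For every $B>1$ there is such a $J_0$ with $\|J_0\|<B$ and $m_*>0$ [Cassandro and Presutti (1996), Bovier and Zahradník (1997)].

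We use the FKG and GHS inequalities and the analyticity of $m$ on $(0,\infty)$; see Friedli and Velenik (2017).

**Lemma 2.1.** *Let $a>0$.*

(i) *In a finite volume with plus boundary condition and field $b\ge a$, covariances of spins are nonnegative and $\sum_y\operatorname{Cov}(X_x,X_y)\le1/a$.*

(ii) *Let $(b,b')$ be jointly stationary random fields, with $b'\ge a$ bounded and $\beta=\mathbb E|b(0)-b'(0)|\le a/4$. The total variation diameter on $\Lambda_n$ of $\mathcal G_0(b)\cup\mathcal G_0(b')$ is bounded by a random variable of mean at most $6n^2\sqrt{\beta/a}$.*

(iii) *A periodic field $b\ge a$ has a unique GRF. On such fields its magnetization profile $M_b$ is $(1/a)$-Lipschitz in $b$, in supremum norm.*

(iv) *$m''<0$ on $(0,\infty)$. For periodic $b$ with values in a fixed compact subset of $(0,\infty)$, $\sup_x|M_b(x)-m(b(x))|\to0$ uniformly as the Lipschitz constant of $b$ tends to 0.*

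*Proof.* (i) By GHS, the mean of $X_x$ in the field $b+t$ is concave for $t\ge-a$. It lies in $[0,1]$, so its derivative at 0 is at most $1/a$.

(ii) By FKG, all the measures lie between the minus state for $b\wedge b'$ and the plus state for $b\vee b'$. A monotone coupling bounds the diameter by the sum over $\Lambda_n$ of the gaps between these two magnetizations.

Let $p_V$ be the pressure in a large square $V$ with plus boundary condition. Bound the two average magnetizations by forward and backward difference quotients, and replace both fields by $b'$. For $0<t\le a/2$ the expected gap at a site is at most
$$t^{-1}\big\{\mathbb E[p_V(b'+t)-2p_V(b')+p_V(b'-t)]+4\beta+o(1)\big\}.$$
By (i), this is at most $2t/a+4\beta/t$ in the limit. Take $t=\sqrt{a\beta}$, or let $t\downarrow0$ if $\beta=0$.

(iii) Apply (ii) to a uniformly shifted copy of $b$, and then use (i).

(iv) In finite volume the second derivative is a sum of third cumulants, all nonpositive by GHS. Keeping the diagonal term and passing to the limit gives $m''\le-2m(1-m^2)$. The last assertion follows from weak compactness and uniqueness in a constant positive field. □

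## 3. Main results.

### 3.1 Why $\sqrt{\log n}$ again?

Here is the heuristic reason. An interaction of norm 1, spread with alternating signs over $d^2$ sites, typically produces a local field of size $1/d$. Its largest value in the window is about $\sqrt{\log n}/d$. When this is below $\epsilon$, a tail of size $\epsilon$ is strong enough to produce the same fields. It can do so only if the unobserved spins are arranged suitably, and the main work is to show that a GRF can arrange them.

### 3.2 The largest stable range.

**Theorem 3.1.** *For every $B>1$ and $\epsilon>0$ there are $c,C>0$ such that, for all $n,d\ge1$ and every estimator $\hat J$,*
$$\sup_{\theta\in\Theta(B,d,\epsilon)}\ \sup_{P\in\mathcal G(\theta)}P\Big(\|\hat J-J\|\ge\frac{B-1}3\Big)\ge\frac12-Cn^2e^{-cd^2}.\tag{3.1}$$

**Theorem 3.2.** *For every $B>0$ there is $C$ with the following property. For $n\ge C$ and $1\le d\le\log n$, an estimator depending only on $B,d,n$ satisfies*
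$$P\Big(\|\hat\theta-\theta\|>C\Big(1+\frac{d^2}{\log n}\Big)(\epsilon+n^{-1/8})\Big)\le e^{-n^{1/3}}$$
*for all $\epsilon\ge0$, $\theta\in\Theta(B,d,\epsilon)$ and $P\in\mathcal G(\theta)$.*

**Corollary 3.1.** *For $B>1$, $(d_n)$ is stable at level $B$ if and only if $d_n=O(\sqrt{\log n})$.*

*Proof.* Sufficiency is Theorem 3.2. If $d_n^2/\log n\to\infty$ along a subsequence, the right side of (3.1) tends to $1/2$ along it for each fixed $\epsilon$. It then also does so for some slowly decreasing $\epsilon_n\to0$. □

**Theorem 3.3.** *For $B<1$, every $d_n=O(n^\gamma)$ with $\gamma<1/3$ is stable at level $B$.*

Let $\mathcal C_\epsilon$ be the weak closure of the union of the sets $\mathcal G(h,J)$ with $|h|\le\epsilon$ and $\|J-J_0\|\le\epsilon$. Theorem 3.1 will be derived from the following.

**Theorem 3.4.** *Let $J_0\ge0$ have finite range and $m_*>0$, and let $\epsilon>0$. There are $h_*\in(0,\epsilon]$, $\eta>0$ and a summable kernel $K$, with $\hat K=1$ near the origin, such that $\mathcal G_0(h_*+K*w)$ meets $\mathcal C_\epsilon$ for every $w:\mathbb Z^2\to[-\eta,\eta]$.*

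## 4. Freezing a mean-field pattern.

Let $\Gamma=\mathbb Z_L^2\times H$, where $H$ is a finite abelian group. Each element of $H$ indexes a *layer*, that is, a copy of the ferromagnet. We identify $x\in\mathbb Z^2$ with $(x\bmod L,0)$. Inner products and $L^1$-norms on finite groups are normalized. An *operator* always means a convolution $Eu(z)=\sum_\zeta e(\zeta)u(z+\zeta)$, with norm $\|E\|=\sum|e(\zeta)|$.

For $b:\Gamma\to\mathbb R$, let $p(b)$ be the average over the layers of the pressure of $J_0$ in the periodic field $b$. For symmetric $E$ and $u:\Gamma\to[-1,1]$, put
$$\Psi(u)=\inf_b\{p(b)-\langle b,u\rangle\},\qquad \Phi(u)=\Psi(u)+h\langle1,u\rangle+\tfrac12\langle u,Eu\rangle .$$
The function $\Psi$ is concave and upper semicontinuous. A maximizer $u$ of $\Phi$ therefore also maximizes $\Psi+\langle b,\cdot\rangle$, where
$$b=h+Eu.\tag{4.1}$$
Thus $u\in\partial p(b)$. On each layer, $u$ is the magnetization profile of a periodic GRF in the field $b$, and the average of $\mathcal F_{0,J_0}$ over these GRF is $\Psi(u)$.

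**Proposition 4.1.** *If $|h|\le\epsilon$ and $\|E\|<\epsilon$, then $\Phi$ has a maximizer $u$ such that, for every $z\in\Gamma$, the set $\mathcal G_0(b(z+\cdot))$ meets $\mathcal C_\epsilon$.*

The property passes to the translates of $u$ and to $u(-\,\cdot)$, because all potentials are even. We shall use it at very exceptional points $z$.

*Proof. Step 1: a potential.* Choose a homomorphism of some $\mathbb Z^j$, $j\ge1$, onto $H$. Together with reduction modulo $L$, it gives $\pi:\mathbb Z^{2+j}\to\Gamma$. Let $M\to\infty$ through multiples of $|\Gamma|$, and set
$$N=M^2,\qquad V=[0,M)^{2+j},\qquad \iota(x,k)=x+(k_1N+\dots+k_jN^j,\ 0).$$
Let $U(z)$ be the average of $X_{\iota(v)}$ over the $v\in V$ with $\pi(v)=z$. For $\xi\ne0$ define
$$J'(\xi)=\frac{|\Gamma|}{|V|^2}\sum_{v,v'\in V:\ \iota(v'-v)=\xi}e(\pi(v'-v)).$$
Then $J'$ is even and $\|J'\|\le\|E\|$. Uniformly over stationary $P$,
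$$\mathcal F_{h,J_0+J'}(P)=\mathcal F_{0,J_0}(P)+\mathbb E_P\big[h\langle1,U\rangle+\tfrac12\langle U,EU\rangle\big]+o(1).\tag{4.2}$$

*Step 2: an upper bound.* Let $\Psi'$ be defined like $\Psi$, with the infimum restricted to a fixed finite set of fields. The set $\iota(V)$ consists of disjoint $M\times M$ squares. Let $\mathcal E$ be the sum of $J_0(x-y)X_xX_y$ over the bonds inside these squares. By the definition of $p$,
$$\sum_{X_{\iota(V)}}\exp\{\mathcal E-|V|\Psi'(U)\}\le e^{o(|V|)}.$$
The entropy of $X_{\iota(V)}$ is at least $|V|\operatorname{ent}(P)$. Gibbs' inequality then gives $\mathcal F_{0,J_0}(P)\le\mathbb E_P\Psi'(U)+o(1)$. Let $\Psi'\downarrow\Psi$. Whenever the laws of $U$ under stationary measures $P_M$ converge to $\mathcal L$, we obtain
$$\limsup\mathcal F_{h,J_0+J'}(P_M)\le\int\Phi\,d\mathcal L.\tag{4.3}$$

*Step 3: a trial state.* Take any maximizer $u^0$ and its layer GRF. The squares $\iota([0,N)^2\times\{k\})$, $k\in[0,N)^j$, and their translates by $\mathbb L=N^{j+1}\mathbb Z\times N\mathbb Z$ tile $\mathbb Z^2$. Fill them independently, using the GRF of layer $\pi(0,k)$ in each square with index $k$. Shift by $\iota(v_0)$, with $v_0$ uniform in $[0,N)^{2+j}$. This gives a stationary $P^0$.

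With probability $1-o(1)$, $v_0$ is farther than $2M$ from the boundary of its cube. Given such a $v_0$, $U$ and all its $\mathbb L$-translates $U\circ\tau_\zeta$ have mean $u^0(\pi(v_0)+\cdot)$. For fixed $x$, $(J'*X)(x)$ has mean $Eu^0(\pi(v_0)+x)+o(1)$. All these variables have conditional variance $O(M^{-j})$, by independence of the squares. Hence
$$\sup_{\zeta\in\mathbb L}\mathbb E|U-U\circ\tau_\zeta|^2\to0,\qquad \mathbb E|(J'*X)(x)-EU(x)|^2\to0\tag{4.4}$$
under $P^0$. Moreover $\mathcal F_{0,J_0}(P^0)\ge\Psi(u^0)-o(1)$. By (4.2) and (4.3), the pressure tends to $\max\Phi$, and $P^0$ attains it up to $o(1)$.

*Step 4: a true GRF.* Apply (BP) to get $\tilde J$ and $P\in\mathcal G(h,\tilde J)$. The quantities in (4.4) are second moments of linear forms with bounded $\ell^1$-norm, so (4.4) also holds under $P$. Also $\mathcal F_{h,J_0+J'}(P)\to\max\Phi$.

By (4.3), a subsequential limit $\mathcal L$ of the law of $U$ is supported on maximizers. It is $\Gamma$-invariant, since $U\circ\tau_{\iota(v)}=U(\pi(v)+\cdot)+O(1/M)$ for fixed $v$. Choose $u$ in its support.

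The ergodic average $\bar U$ of $U$ over $\mathbb L$ is tail measurable, and $\mathbb E_P|U-\bar U|^2\to0$. For fixed $\beta>0$, the event $\{\sup|\bar U-u(z+\cdot)|<\beta\}$ therefore has probability bounded away from 0. Conditioning on it gives a member of $\mathcal G(h,\tilde J)$. Under this measure $h+((\tilde J-J_0)*X)(x)$ is within $\|E\|\beta+o_P(1)$ of $b(z+x)$.

Let $M\to\infty$ and then $\beta\to0$. Every weak limit lies in $\mathcal C_\epsilon$ and has the one-site conditional probabilities that define $\mathcal G_0(b(z+\cdot))$. □

## 5. A quadratic form with rigid near-maximizers.

We now construct a pattern that stores one free bit in each of arbitrarily many blocks. It is enforced by a quadratic form whose norm does not grow with the number of blocks.

Let $Y=\mathbb Z_N^2$, $L=\ell N$ and $[x]=\lfloor x/\ell\rfloor\in Y$. Put $Y_0=\dots=Y_3=Y$ and $Y_4=Y^2$. Let $G=\prod_{i=0}^4\{\pm1\}^{Y_i}$, with elements $g=(g^i_a)$, and let $\Gamma_0=\mathbb Z_L^2\times Y^2\times G$, with points $(x,y,y',g)$. All constants in this section are absolute.

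**Proposition 5.1.** *There are $k$ and $C$ such that, for all $\ell\ge1$ and $N\ge3$, there exist a form*
$$Q(F)=\sum_{i\ne j}\langle F_i,E_{ij}F_j\rangle,\qquad \sum_{i\ne j}\|E_{ij}\|\le C,$$
*and $F^*:\Gamma_0\to\{\pm1\}^k$, depending on $x$ only through $[x]$, with the following property. Let $F=(F_0,\dots,F_{k-1})$ take values in $[-1,1]^k$, and let $Q(F)\ge Q(F^*)-\delta$. Then there are $y,y'$, a point $x_0$, a map $a:\mathbb Z_L^2\to Y$ with $|x-x_0-\ell a(x)|<\ell$ on the torus, and $\sigma_0,\sigma_1:Y\to\{\pm1\}$ such that*
$$\mathbb E_{x,g}\big|F_i(x,y,y',g)-\sigma_i(a(x))\,g^i_{a(x)}\big|\le C\delta,\qquad i=0,1.\tag{5.1}$$

*Proof.* At first we use five $\pm1$-valued components, and allow forms in their products. The intended solution is $F_i^*=g^i_{a_i}$, with *labels*
$$a_0=a_1=y+[x],\qquad a_2=y',\qquad a_3=a_1+a_2,\qquad a_4=(a_1,a_2).$$

*Step 1: tests at a fixed $x$.* Let $\operatorname{pen}(x)$ be the sum of the following nonnegative penalties, all of which vanish at $F^*$.

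(a) For each $i$ take $\frac12-\langle F_i,T_iF_i\rangle$. Here $T_i$ multiplies a Walsh character of degree $q$ in $g$ by $2^{-q}$ if it is odd in $g^i$, and by 0 otherwise. It is a noise operator composed with an odd projection, so $\|T_i\|\le1$. The Fourier weight of $F_i$ outside the coordinates $g^i_a$ is at most four times this penalty.

Friedgut, Kalai and Naor (2002) proved that a $\pm1$-valued function with weight at least $1-\beta$ on degree one is within $O(\beta)$ in $L^1$ of a signed coordinate. So, up to an $L^1$-error $O(\operatorname{pen}(x))$, each $F_i$ equals $\sigma_ig^i_{a_i}$, with sign and label depending on $(x,y,y')$.

(b) For $i=1,2,3$ take $1-\langle F_i,\Pi F_i\rangle$, where $\Pi$ averages $(y,y')$ over the subgroup $\{(0,t)\}$, $\{(t,0)\}$ or $\{(t,-t)\}$, respectively. Outside a fraction $O(\operatorname{pen}(x))$, the labels $a_1,a_2,a_3$ then agree with functions of $y$, $y'$, $y+y'$, respectively.

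(c) We test six relations of the form $a_i(y,y')=\varphi(a_j(y+e,y'))$. Three say that $a_1,a_2,a_3$ are the first entry, the second entry and the sum of the entries of $a_4$. The others are $a_1(y,y')=a_0(y+e,y')-e$ for $e=0,(1,0),(0,1)$.

The penalty is $1-\langle F_iF_j^e,\Pi(F_iF_j^e)\rangle$. Here $F_j^e$ is $F_j$ with $y$ shifted by $e$, and $\Pi$ averages over $\{\gamma\in G:\gamma^j_a=\gamma^i_{\varphi(a)}\text{ for all }a\}$. For signed coordinates this is exactly the probability that the relation fails.

It follows that $a_1(y)+a_2(y')=a_3(y+y')$ outside a fraction $\beta=O(\operatorname{pen}(x))$. For each $t$,
$$a_1(y+t)-a_1(y)=a_3(y+y'+t)-a_3(y+y')$$
with probability at least $1-2\beta$. The two sides are independent, so the left side equals a constant $\chi(t)$ with at least that probability. If $\operatorname{pen}(x)$ is small, $\chi$ is additive, and the last three relations in (c) make it the identity. Averaging over $t$ yields $c(x)\in Y$ such that, for $i=0,1$,
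$$F_i(x,\cdot)\ \text{ is within }O(\operatorname{pen}(x))\text{ in }L^1\text{ of }\ \tilde F_i=\sigma_i(x,y,y')\,g^i_{y+c(x)}.\tag{5.2}$$
If $\operatorname{pen}(x)$ is not small, (5.2) is trivial.

*Step 2: comparing different $x$.* With all variables uniform, let
$$I(F)=\tfrac12\sum_{i=0,1}\mathbb E\sum_{j\in Y:\,|x'-x-\ell j|<\ell}F_i(x',y,y',g)\,F_i(x,y+j,y',g).$$
The inner sum has at most four terms. For $\tilde F$ only $j=c(x')-c(x)$ contributes, so $I(\tilde F)\le1$. Also $I(F^*)=1$.

Put $Q_1=I-C_1\mathbb E\operatorname{pen}$, with $C_1$ large. By (5.2), $Q_1(F)\le I(\tilde F)-\mathbb E\operatorname{pen}\le1=Q_1(F^*)$.

Suppose $Q_1(F)\ge1-\delta$. Then $\mathbb E\operatorname{pen}\le\delta$ and $I(\tilde F)\ge1-\delta$. So there is $x_1$ such that, for all but a fraction $O(\delta)$ of the $(x,y,y')$, the element $j=c(x)-c(x_1)$ satisfies
$$|x-x_1-\ell j|<\ell,\qquad \sigma_i(x,y,y')=\sigma_i(x_1,y+j,y').$$
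Fix $(y,y')$ for which this exceptional fraction and the mean error in (5.2) are both $O(\delta)$. Put $a(x)=y+c(x)$ and $x_0=x_1-\ell(y+c(x_1))$, and redefine $a$ at the exceptional $x$. This gives (5.1).

*Step 3: removing the products.* Add a $\pm1$-valued component $F_\circ$, with penalty $1-(\mathbb EF_\circ)^2$. This makes it close to a constant sign. For each product $F_iF_j^e$ add two more such components $Z,Z'$, with penalty
$$\mathbb E(F_i+F_j^e+Z-F_\circ-2Z')^2.$$
The integrand vanishes for a suitable $Z'$ if $Z=F_iF_j^eF_\circ$, and is at least 4 otherwise. Replace the products by the $Z$'s in $Q_1$, and subtract a large multiple of the new penalties. Forms of bounded norm are Lipschitz in $L^1$, and a global sign of $Z$ does not affect (c). The result $Q_2$ is therefore at most $Q_1$, with equality at an extension of $F^*$. Up to a constant, $Q_2$ is a quadratic form.

*Step 4: real values and diagonal terms.* Duplicate every component, and evaluate $Q_2$ bilinearly on the two copies $F,F'$. Subtract a large multiple of $\sum_i(1-\langle F_i,F_i'\rangle)$. For $t,t'\in[-1,1]$, with $\operatorname{sgn}0=1$,
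$$|t-\operatorname{sgn}t|+|t'-\operatorname{sgn}t|\le3(1-tt').$$
So the resulting functional is at most $Q_2(\operatorname{sgn}F)-\sum_i\|F_i-\operatorname{sgn}F_i\|_1$, with equality at the duplicated $F^*$. It has no diagonal terms. Dropping its constant term gives $Q$. □

## 6. Imitation of external fields.

We prove Theorem 3.4. The layers are divided into *types*. There are $k$ types that store the pattern of Section 5, one type that squares a reading of the pattern, and one type that will contain the window.

### 6.1 The interaction.

**Types.** Let $T=\mathbb Z_5^k\times\mathbb Z_3\times\mathbb Z_3$. Let $A=\{t_0,\dots,t_{k-1}\}$ be the standard basis of the first factor, and put $t'=(0,1,0)$ and $t''=(0,1,1)$. For $v\in\mathbb R^T$ define
$$W(v)=\sum_t(2v_t-v_t^2)-2\sum_{(t,\tilde t):\ t-\tilde t\notin A-A}v_tv_{\tilde t}.$$

**Lemma 6.1.** *The maximizers of $W$ on $v\ge0$ are the indicators of the sets $t\pm A$. At $v=1_A$ we have $\partial_tW\le-2$ for $t\notin A$.*

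*Proof.* We argue as in Motzkin and Straus (1965). If $t-\tilde t\notin A-A$, then $W$ is strictly convex under transfers of mass between $t$ and $\tilde t$. So the support of a maximizer has all its differences in $A-A$.

Translate such a set to contain 0. Its other elements have the form $t_i-t_j$, and any two share $i$ or share $j$. Hence all share $i$ or all share $j$, and the set lies in a translate of $\pm A$. On it $W=\sum(2v_t-v_t^2)$, which proves the first claim. For $t\notin A$, the set $A\cup\{t\}$ is too large to be of this kind, so $\partial_tW\le2-4$. □

**Parameters.** We choose small numbers $\delta,\alpha,\kappa,\lambda,\mu$ and then large integers $r,\ell,\ell',D,N$, in this order, with $D$ dividing $N$. Each is chosen in terms of its predecessors, $J_0$ and $\epsilon$. The constants in $O(\delta)$ are absolute, and $C$ may depend on $J_0$.

**Kernels.** Fix a smooth even $\psi:\mathbb R^2\to[0,1]$ that equals 1 on $[-1,1]^2$ and vanishes off $[-2,2]^2$. Define $K,K'$ on $\mathbb Z^2$ by $\hat K(\omega)=\psi(\ell'\omega)$ and $\hat K'(\omega)=\psi(\ell'\omega/2)$. Their $\ell^1$-norms are at most an absolute constant $C_0\ge1$, and $K*K'=K$. For large $\ell'$, $K'*w$ is $(\delta/\ell)$-Lipschitz whenever $|w|\le1$.

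**A sampling set.** Cut $\mathbb Z_L^2$ into $D$ equal vertical strips. For large $N$ there is a set $\Sigma\subset\mathbb Z_L^2$ such that:

(S1) its points are more than $2(D+\ell)$ apart;

(S2) each strip contains at most a fraction $2/D$ of them, and at most a fraction $5\delta$ lie within $2\delta L/D$ of a strip boundary;

(S3) the nontrivial Fourier coefficients of its uniform distribution have modulus at most $L^{-1/5}$.

Indeed, $\lfloor\sqrt L\rfloor$ independent uniform points have these properties with probability tending to 1, by union bounds and Hoeffding's inequality. For $\zeta\in\Sigma$ let
$$G_\zeta=\{\gamma\in G:\ \gamma^0_a=\gamma^1_a\text{ whenever }\ell a\text{ lies in the strip of }\zeta\}.$$

**Operators.** Let $\Gamma=\Gamma_0\times\{\pm1\}\times T$, and denote the new sign by $s$. On $\Gamma_0\times\{\pm1\}$ we use the following operators, each of norm 1.

- $S$ takes the part odd in $s$ and averages $x$ over a square of radius $r$.
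- $\Pi_i$ averages over all coordinates of $g$ except those of $g^i$.
- $\mathcal Du$ is the average of $u(x+\zeta,y,y',g\gamma,s')$ over $\zeta\in\Sigma$, $\gamma\in G_\zeta$ and $s'=\pm1$.

Write $u_t$ for the restriction of $u$ to type $t$, and $\bar u_t$ for its mean. Put $v_t=1-\bar u_t/m_*$. Define $h$ and $E$ by requiring that $|T|\{h\langle1,u\rangle+\frac12\langle u,Eu\rangle\}$ equal, up to a constant,
$$\alpha W(v)+\sum_t\Big\{\kappa\sum_{i\ne j}\langle Su_{t+t_i},E_{ij}Su_{t+t_j}\rangle+\lambda\sum_{i=0,1}\langle u_{t+t'},\Pi_iSu_{t+t_i}\rangle+\mu\langle u_{t+t''},K*\mathcal Du_{t+t'}\rangle\Big\}.\tag{6.1}$$
This expression is translation-invariant, and $|h|+\|E\|\le C\alpha<\epsilon$. Let $u$ be the maximizer supplied by Proposition 4.1.

By (4.1), $b_t$ is the sum of the constant $c_t=-(\alpha/m_*)\partial_tW(v)$ and of terms carrying $\kappa$, $\lambda$ and $\mu$. The $\kappa$- and $\lambda$-terms are odd in $s$ and depend only on odd parts of $u$. The $\mu$-terms are even in $s$.

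### 6.2 The maximizer.

Let $\Psi_0$ be the restriction of $\Psi$ to constants. It is maximal exactly on $[-m_*,m_*]$, the subdifferential of the pressure at zero field. On a single layer $\Psi(u)\le\Psi_0(\bar u)$. If $u$ is constant on $\ell\times\ell$ blocks with values in $[-m_*,m_*]$, then
$$\Psi(u)\ge\Psi_0(0)-C/\ell.\tag{6.2}$$
To see this, fill the blocks independently with mixtures of the plus and minus phases and use the variational principle.

**Lemma 6.2.** *After a translation and possibly a reflection of $u$, the following hold.*

(i) *$\alpha\le c_t\le C\alpha$ and $b_t\ge\alpha/2$ for $t\notin A$, and $|u|\le(1+\delta)m_*$.*

(ii) *Let $\omega_t$ be the supremum norm of the odd part of $u_t$. Then $\omega_t\le\delta m_*$ for $t\notin A$. If the last coordinate of $t$ is nonzero, $\omega_t=0$. If the middle coordinate is nonzero, $\omega_t\le C\lambda/\alpha$.*

(iii) *The functions $F_i$ defined by $Su_{t_i}=m_*sF_i$ satisfy the conclusion of Proposition 5.1, with error $O(\delta)$.*

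*Proof.* (i) Let $\Phi_0(\bar u)=\sum_t\Psi_0(\bar u_t)+\alpha W(v)$. Comparison with $v=1_A$ shows that a maximizer of $\Phi_0$ has $W\ge k$ and $\sum\Psi_0(\bar u_t)\ge|T|\Psi_0(0)-C\alpha$. As $\alpha\to0$, its limit points thus have $v\ge0$ and maximize $W$. For small $\alpha$, every maximizer has $v$ within $\delta$ of some $1_{t\pm A}$.

Comparing $u$ with profiles constant on each type gives $\Phi_0(\bar u)\ge\max\Phi_0-C\kappa$. For small $\kappa$ we may therefore assume that $v$ is within $2\delta$ of $1_A$. Lemma 6.1 gives the bounds on $c_t$ and $b_t$. Finally $|b|\le C\alpha$ everywhere, so $|u|\le m(C\alpha)\le(1+\delta)m_*$ by FKG.

(ii) For $t\notin A$, apply Lemma 2.1(iii) to two layers that differ only in $s$. It bounds $\omega_t$ by $2/\alpha$ times the supremum of the odd part of $b_t$. This is $C(\kappa+\lambda)/\alpha\le\delta m_*$.

The odd terms preserve the last coordinate of the type. The maximum $\omega$ over types with nonzero last coordinate thus satisfies $\omega\le C(\kappa+\lambda)\omega/\alpha$, and vanishes. The $\kappa$-terms also preserve the middle coordinate. The maximum over types with nonzero middle coordinate thus satisfies $\omega\le C(\kappa\omega+\lambda)/\alpha$.

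(iii) For $i\ne j$, both $t+t_i$ and $t+t_j$ lie in $A$ only when $t=0$. By (i) and (ii), the $\kappa$-part of (6.1) is $\kappa m_*^2\{Q(F)+O(\delta)\}$.

Choose a maximizer $\bar u^0$ of $\Phi_0$ whose $v$ is within $\delta$ of $1_A$. Form a trial profile by adding $(1-\delta)m_*sF_i^*$ to $\bar u^0$ on each type $t_i$. On these types it stays in $[-m_*,m_*]$, so (6.2) applies. Comparing the values of $\Phi$ gives
$$Q(F)\ge Q(F^*)-O(\delta)-Cr/\ell-C(\lambda+\mu+1/\ell)/\kappa\ge Q(F^*)-O(\delta).$$
Apply Proposition 5.1 to $F/(1+\delta)$. □

Put $R=\Pi_0F_0+\Pi_1F_1$. The next estimate holds at every point, whereas (5.1) holds only on average.

**Lemma 6.3.** *We have $b_{t''}=h_*+\mu\nu\,K*Z$, where*
$$Z=\mathcal D(R^2/2-1)+O(\delta)\quad\text{uniformly}.\tag{6.3}$$
*Here $h_*\in[\alpha/2,C\alpha]$ and $\nu$ are constants, and $|\nu|$ lies between positive bounds independent of $D$ and $N$. Apart from a constant, $\nu Z$ is the sum of $\mathcal D$ and $\mathcal D^*$ applied to functions bounded by 1.*

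*Proof.* By Lemma 6.2(ii), the odd part of $b_{t'}$ differs from $\lambda m_*sR$ by at most $C\lambda(\kappa+\lambda)/\alpha$. So it equals $\lambda m_*s\{R+O(\delta)\}$. It is the image under $S$ of a bounded function, and hence $(C/r)$-Lipschitz in $x$. The even part is within $C\mu$ of $c_{t'}$.

Apply Lemma 2.1(iii) and (iv), and expand $m$ at $c_{t'}$. Since $\mu$ and $r$ are chosen after $\lambda$, the even part of $u_{t'}$ is
$$m(c_{t'})+\nu\{R^2/2+O(\delta)\},\qquad \nu=\lambda^2m_*^2\,m''(c_{t'})\ne0.$$
All odd terms of $b_{t''}$ vanish by Lemma 6.2(ii). Thus, exactly,
$$b_{t''}=c_{t''}+\mu K*(\mathcal Du_{t'}+\mathcal D^*u_{2t''-t'}).$$
The odd terms also vanish on type $2t''-t'$, so $u_{2t''-t'}$ is within $C\mu/\alpha\le\delta|\nu|$ of a constant. Since $\sum K=1$, the constants can be collected in $h_*$. □

### 6.3 Selecting the layer.

*Proof of Theorem 3.4.* Fix $y,y',x_0,a(\cdot),\sigma_0,\sigma_1$ from Lemma 6.2(iii), and put $\chi_a=\sigma_0(a)\sigma_1(a)g^0_ag^1_a$. Let $\operatorname{err}(x)$ be the sum of the two $L^1(G)$-errors in (5.1). Its mean is $O(\delta)$.

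*Step 1: self-correction.* The function $\Pi_iF_i$ depends on $g$ only through $g^i$. On every coset of $G_\zeta$, each of $g^0$ and $g^1$ is uniformly distributed. So, if $\ell a(x)$ lies in the strip of $\zeta$, then for *every* $g$ the average of $R^2/2-1$ over $gG_\zeta$ at $x$ is $\chi_{a(x)}+O(\operatorname{err}(x))$.

By (S3), Parseval's identity and Chebyshev's inequality, $\mathbb E_\zeta\operatorname{err}(x+\zeta)=O(\delta)$ outside a fraction $O(\delta^{-2}L^{-2/5})$ of the points $x$. For large $N$ we can therefore choose $x_*$ so that this bound holds within distance $D$ of $x_*$, and the first coordinate of $x_*-x_0$ is within $\delta L/D$ of zero.

By (S2), for $|x|\le D$ the point $\ell a(x_*+x+\zeta)$ lies in the strip of $\zeta$, except for a fraction $5\delta$ of the $\zeta$. Hence, for all $g$ and all $|x|\le D$,
$$Z(x_*+x,g)=\mathbb E_\zeta\,\chi_{a(x_*+x+\zeta)}+O(\delta).\tag{6.4}$$

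*Step 2: approximate control.* Let $\varphi:\mathbb Z^2\to[-1,1]$ be $(\delta/\ell)$-Lipschitz. Choose $g$ at random so that the $\chi_a$ are independent. Give $\chi_a$ mean $\varphi(x')$ if $x_0+\ell a=x_*+\zeta+x'$ with $\zeta\in\Sigma$ and $|x'|\le D+\ell$, and mean 0 otherwise. By (S1) this is unambiguous.

Put $\bar Z_\varphi(x)=\mathbb EZ(x_*+x,g)$. It is continuous in $\varphi$ and bounded by an absolute constant. By (6.4),
$$|\bar Z_\varphi(x)-\varphi(x)|=O(\delta),\qquad |x|\le D.\tag{6.5}$$
In $\mathcal D$ and $\mathcal D^*$, the term indexed by $\zeta$ depends only on the $\chi_a$ of its strip. So at each site $Z$ is a constant plus a sum of $D$ independent terms. By (S2) its variance is at most $C/(D\nu^2)$.

*Step 3: exact control.* Let $|w|\le1/(2C_0)$. For $f$ supported in $\{|x|\le D\}$ with $|f|\le1/(2C_0)$, put $\varphi_f=K'*(w-f)$. This function is admissible in Step 2. For a small enough absolute $\delta$, (6.5) shows that
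$$f\mapsto1_{\{|x|\le D\}}(\bar Z_{\varphi_f}-\varphi_f)$$
maps this cube of functions continuously into itself. Take a fixed point, by Brouwer's theorem. Since $K*K'=K$,
$$K*\bar Z_{\varphi_f}=K*w+K*\big[1_{\{|x|>D\}}(\bar Z_{\varphi_f}-\varphi_f)\big].$$

Let $D\to\infty$, with $N=N(D)$. The last term tends to zero at each site, and so does the variance of $K*Z$. We can thus choose points $g=g(D)$ for which $(K*Z)(x_*+\cdot,g)\to K*w$ pointwise.

Along a subsequence that does not depend on $w$, the numbers $h_*$ and $\nu$ converge. We keep these names for the limits, so $0<h_*\le\epsilon$ and $\nu\ne0$. By Proposition 4.1, each field $b_{t''}(x_*+\cdot,y,y',g)$ has a GRF in $\mathcal C_\epsilon$. A weak limit of these GRF belongs to $\mathcal C_\epsilon\cap\mathcal G_0(h_*+\mu\nu K*w)$. Take $\eta=\mu|\nu|/(2C_0)$. □

## 7. The lower bound.

*Proof of Theorem 3.1.* We may assume that $\epsilon\le\min\{1,(B-1)/10\}$ and, by enlarging $C$, that $d$ is large. Choose $J_0$ with $m_*>0$ and $\|J_0\|\le1+(B-1)/10$. The parameters that define $\mathcal C_\epsilon$ then lie in $\Theta(B,d,\epsilon)$. Take $h_*,\eta,K$ from Theorem 3.4, and decrease $\eta$ so that $\eta\|K\|_1\le h_*/2$.

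*Step 1: the alternative.* For each small $\tau>0$ there is a real even Schwartz function $\phi$ on $\mathbb R^2$, with $\hat\phi$ compactly supported, such that
$$\int|\phi|=0.85(B-1),\qquad \sup|\phi|\le C,\qquad \int_{|x|>1}|\phi|\le\tau,\qquad \sup|\hat\phi|\le\tau,$$
where $C$ is independent of $\tau$. Indeed, the Fourier transform of $1_{[-1,1]^2}(x)\cos(Mx_1^2)$ is $O(M^{-1/2})$ uniformly, by van der Corput's lemma, while its $L^1$-norm tends to $8/\pi$. Convolve it with a band-limited approximate identity and normalize.

Choose $M'$ so that $\psi(\cdot/M')=1$ on the support of $\hat\phi$. Define a summable even kernel $\rho$ on $\mathbb Z^2$ by
$$\hat\rho(\omega)=\psi(d\omega/M')\sqrt{\hat\phi(d\omega)+2\tau},$$
and put $\Delta=\rho*\rho$. For large $d$ we have $K*\rho=\rho$ and, by Poisson summation,
$$0\le\hat\Delta\le3\tau,\qquad \Delta(0)\le C_\tau d^{-2},\qquad \|\Delta-d^{-2}\phi(\cdot/d)\|_1\le C\tau.\tag{7.1}$$
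Let $J_1=J_0+\Delta$ off the origin. For small $\tau$ and large $d$,
$$0.8(B-1)\le\|J_1-J_0\|\le0.9(B-1),\qquad (h_*,J_1)\in\Theta(B,d,\epsilon).$$
Let $P_1$ be a stationary GRF for this parameter.

*Step 2: the added interaction rarely exerts a large field.* Let $V=\{|x|\le d\}$ and $T_d=d^{-2}\sum_{x\in V}\phi(x/d)X_x$. Then $|(\Delta*X)(0)-T_d|\le C\tau$.

Let $P_V^+$ be the ferromagnet $J_0$ in $V$ with field $h_*$ and plus boundary condition. Under it, the mean of $T_d$ tends to $m(h_*)\int_{|x|\le1}\phi=O(\tau)$. Tilting by $e^{td^2T_d}$ keeps the field above $h_*/2$ when $|t|\le h_*/(2\sup|\phi|)$. By Lemma 2.1(i), the centered log-moment generating function is then at most $Ct^2d^2/h_*$. For small $\tau$ and large $d$ this gives
$$P_V^+(|T_d|>\eta/4)\le2e^{-c_1d^2},$$
with $c_1>0$ independent of $\tau$.

In every configuration, the $\Delta$-energy of the bonds meeting $V$ is at most $C\tau d^2$ in absolute value. For bonds inside $\{|x|\le2d\}$, use the $\ell^2$-operator bound $\hat\Delta\le3\tau$. For the others, use $\sum_{|\xi|>d}|\Delta(\xi)|\le C\tau$. Hence the conditional law of $X_V$ under $P_1$ has density at most $e^{C\tau d^2+Cd}$ with respect to $P_V^+$. Fixing $\tau$ small enough, we obtain
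$$P_1(|(\Delta*X)(0)|>\eta/2)\le2e^{-c_1d^2/2}.\tag{7.2}$$

*Step 3: the Hubbard–Stratonovich representation.* Let $X\sim P_1$, and let $\mathcal N$ be an independent standard Gaussian white noise on $\mathbb Z^2$. Put $\tilde X=\rho*X+\mathcal N$ and $w=\rho*\tilde X$.

By the Cameron–Martin formula, observing $\tilde X$ adds
$$2\Big\{w(x)-\sum_{\xi\ne0}\Delta(\xi)X_{x+\xi}\Big\}$$
to the log-odds of $X_x$ given the other spins. This cancels the interaction $\Delta$. So the conditional law of $X$ given $\tilde X$ belongs to $\mathcal G_0(h_*+w)$ almost surely.

Let $w'$ be $w$ truncated to $[-\eta,\eta]$. We have $K*w=w$, and $w(0)$ is $(\Delta*X)(0)$ plus a centered Gaussian variable of variance $\Delta(0)$. By (7.1) and (7.2),
$$\mathbb E|w(0)-(K*w')(0)|\le\|K\|_1\,\mathbb E(|w(0)|-\eta)_+\le Ce^{-cd^2}.$$
By Theorem 3.4, $\mathcal G_0(h_*+K*w')$ always meets $\mathcal C_\epsilon$. Lemma 2.1(ii) now gives, with new constants,
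$$P_1(\mathcal A)\le\sup_{P\in\mathcal C_\epsilon}P(\mathcal A)+Cn^2e^{-cd^2}\tag{7.3}$$
for every event $\mathcal A$ determined by the data. Since $\mathcal A$ is local, the supremum is unchanged if the closure is omitted from the definition of $\mathcal C_\epsilon$.

Take $\mathcal A=\{\|\hat J-J_1\|<(B-1)/3\}$. Every $J$ with $\|J-J_0\|\le\epsilon$ is at distance at least $0.7(B-1)$ from $J_1$. The error is therefore at least $(B-1)/3$ on $\mathcal A$ under such $J$, and on $\mathcal A^c$ under $J_1$. Thus (7.3) implies (3.1). □

## 8. The upper bounds.

Write $\Theta_0=\Theta(B,d,0)$, and let $\theta^\circ\in\Theta_0$ be the truncation of the true $\theta$. Constants depend only on $B$.

*Proof of Theorem 3.2.* Choose $n$ disjoint squares of radius $d$ in $\Lambda_n$, with centers $x_i$. Let $Z_i\in\{\pm1\}^q$ be the pattern surrounding $x_i$, where $q=(2d+1)^2-1$. Half-spaces cut out at most $e^{Cq^2}\le e^{C\log^4n}$ subsets $\mathcal H$ of this cube. Let $N_{\mathcal H}=\#\{i:Z_i\in\mathcal H\}$, and let $\hat\theta$ minimize over $\Theta_0$ the criterion
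$$\mathcal R(\vartheta)=\max_{\mathcal H:\ N_{\mathcal H}\ge n^{3/4}/4}\ \frac1{N_{\mathcal H}}\Big|\sum_{i:Z_i\in\mathcal H}(X_{x_i}-\tanh h^\vartheta_{x_i})\Big|.$$

Condition on all spins other than the centers, and reveal the centers in turn. Each conditional mean is within $\epsilon$ of $\tanh h_{x_i}^{\theta^\circ}$. By Azuma's inequality and a union bound, $\mathcal R(\theta^\circ)\le\epsilon+n^{-1/8}$ outside an event of probability $e^{-c\sqrt n}$.

Let $j=\min\{q,\lfloor c'\log n\rfloor\}$. Choose $c'$ so small that any values of $j$ spins have conditional probability at least $n^{-1/4}$ given all others. Consider a nonzero affine function $L(Z)=a_0+\sum a_\xi Z_\xi$, and put $t=j\|a\|_1/(3q)$.

If $|a_0|\ge2\sum_{\xi\ne0}|a_\xi|$, then $|L|\ge t$ everywhere. Otherwise some assignment of the $j$ spins with largest $|a_\xi|$ makes $|L|\ge t$, whatever the other spins are. In either case, the number of $i$ with $|L(Z_i)|\ge t$ dominates a binomial variable with parameters $n$ and $n^{-1/4}$.

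The sets $\{|L|\ge t\}$ are unions of two half-spaces, so a union bound applies. Outside an event of probability $e^{-cn^{3/4}}$, for every $L$ one of $\{L\ge t\}$ and $\{L\le-t\}$ has $N_{\mathcal H}\ge n^{3/4}/4$. Applying this to $L=h^{\hat\theta}-h^{\theta^\circ}$ gives
$$c\,\frac jq\,\|\hat\theta-\theta^\circ\|\le\mathcal R(\hat\theta)+\mathcal R(\theta^\circ)\le2(\epsilon+n^{-1/8}).$$
Finally, $q/j\le C(1+d^2/\log n)$ and $\|\theta-\theta^\circ\|\le\epsilon$. □

*Proof of Theorem 3.3.* Dobrushin's condition holds. Let $\operatorname{osc}f$ be the sum over all sites of the one-site oscillations of $f$. We use two consequences of the condition.

- By Föllmer (1982), $|\operatorname{Cov}(f,f')|\le\sum_{x,y}\operatorname{osc}_x(f)\,\Xi(x-y)\operatorname{osc}_y(f')$, where $\Xi=\sum_{j\ge0}|J|^{*j}$ has sum at most $1/(1-B)$.
- By Külske (2003), if $\operatorname{osc}f\le C$, an average of at least $n^2/2$ distinct translates of $f$ deviates from its mean by $t$ with probability at most $2e^{-cn^2t^2}$.

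Put $r_x^\vartheta=X_x-\tanh h_x^\vartheta$, and let $\tilde r_\xi^\vartheta$ be $r_\xi^\vartheta$ with $X_0$ replaced by 0. For $\vartheta,\vartheta'\in\Theta_0$ define
$$\mathcal M(\vartheta,\vartheta')=\sum_{0<|\xi|\le d}\big|\operatorname{Cov}(r_0^\vartheta,\tilde r_\xi^{\vartheta'})\big|+\big|\mathbb E\,r_0^\vartheta(h_0^{\vartheta'}-h_0^\vartheta)\big|.$$
Form $\hat{\mathcal M}$ by replacing expectations with averages over the sites farther than $2d$ from the boundary of $\Lambda_n$. Let $\hat\theta$ minimize $\max_{\vartheta'}\hat{\mathcal M}(\cdot,\vartheta')$ over $\Theta_0$.

The averaged functions have bounded oscillation and are Lipschitz in the parameters. A net of mesh $1/n$ has $e^{Cd^2\log n}$ points. Hence, with probability tending to 1 uniformly,
$$\sup|\hat{\mathcal M}-\mathcal M|\le Cd^3\sqrt{\log n}/n=o(1).\tag{8.1}$$

Write $r_x^{\theta^\circ}=r_x^\theta+z_x$, so that $|z_x|\le\epsilon$ and $\operatorname{osc}z_x\le C\epsilon$. The residual $r_0^\theta$ is orthogonal to every function not involving $X_0$. The covariance bound therefore gives
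$$\max_{\vartheta'}\mathcal M(\theta^\circ,\vartheta')\le C\epsilon.\tag{8.2}$$

Now fix $\vartheta=(h',J')\in\Theta_0$, and put $\beta=\mathcal M(\vartheta,\theta^\circ)+\epsilon$. Let $L=h_0^{\theta^\circ}-h_0^\vartheta$ and $f=r_0^\vartheta-r_0^{\theta^\circ}=wL$, where
$$w=\int_0^1\operatorname{sech}^2(h_0^\vartheta+tL)\,dt\in[c,1].$$
The last term of $\mathcal M$ and (8.2) give $\mathbb E\,wL^2\le C\beta$, so $\mathbb E|L|\le C\sqrt\beta$.

Next, $\tilde r_\xi^{\theta^\circ}=r_\xi^\theta+z_\xi+O(|J(\xi)|)$. The first term of $\mathcal M$, (8.2) and the covariance bound yield
$$\sum_{0<|\xi|\le d}|\operatorname{Cov}(f,r_\xi^\theta)|\le C\beta+C\,\mathbb E|L|.$$
Let $\partial_\xi$ denote half the difference between the two values of $X_\xi$, and let a bar denote their average. Then
$$\operatorname{Cov}(f,r_\xi^\theta)=\mathbb E[\operatorname{sech}^2(h_\xi^\theta)\,\partial_\xi f],\qquad \partial_\xi f=\bar w\,(J(\xi)-J'(\xi))+\bar L\,\partial_\xi w.$$
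Here $|\partial_\xi w|\le|J(\xi)|+|J'(\xi)|$. Also $\mathbb E|\bar L|\le C\,\mathbb E|L|$, since one-site conditional probabilities are bounded below. Summing over $\xi$ gives $\sum_{|\xi|\le d}|J(\xi)-J'(\xi)|\le C(\beta+\sqrt\beta)$. As $|h-h'|$ is at most this sum plus $\mathbb E|L|$,
$$\|\vartheta-\theta^\circ\|\le C(\beta+\sqrt\beta).$$
By (8.1) and (8.2), $\beta\le C\epsilon_n+o(1)$ at $\vartheta=\hat\theta$, with probability tending to 1 uniformly. □

## 9. Concluding Remarks.

Ji chose the order $\sqrt{\log n}$ so that empirical frequencies would be reliable. For $B>1$, Corollary 3.1 shows that no method can exceed this order and still tolerate every vanishing tail, even though there are only $O(d_n^2)$ couplings to estimate. Inequality (7.3) also rules out testing. When $d_n/\sqrt{\log n}\to\infty$, no test of the hypothesis $\|J-J_0\|\le\epsilon$ has asymptotic power above its level against $P_1$.

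Several questions remain. We have not treated $B=1$, or found the dependence of $c$ on $\epsilon$ in (3.1). The exponent $1/3$ in Theorem 3.3 is not claimed to be optimal. Our construction places the window at an exceptional position in a non-stationary GRF, and we do not know whether the same threshold holds when only stationary GRF are allowed.
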